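# PLANAR DISK RANGE SEARCH WITHIN POLYLOGARITHMIC FACTORS OF THE BEST CANONICAL-SUBSET INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadtrees, R-trees, range trees and partition trees all answer a range query by combining a few stored subsets of the data. Which subsets are worth storing depends on the workload, and for exact queries a good choice can save a polynomial factor. We show that, in the plane, a nearly best choice can be made online and without predictions.

We introduce BandCache, a deterministic structure for exact or $(1+\varepsilon)$-approximate disk range sums on $n$ points of a $U\times U$ integer grid, with queries of $O(\log U)$ bits. For any $m$ with $n\le m\le U^{O(1)}$, it uses $\tilde O(m)$ space and serves every query sequence in total time $\tilde O(n+\mathrm{OPT}_m)$, where $\tilde O$ hides factors polylogarithmic in $U$. Here $\mathrm{OPT}_m$ is the cost of the best offline index that stores arbitrary subsets of total cardinality at most $m$. That index pays for each subset it creates, in proportion to its cardinality, and pays one unit per query and per subset used. It knows the future, may combine overlapping subsets, and finds them for free. The guarantee extends to weight updates, against any fixed family of subsets. Under the same precision assumption, we also approximate the minimum-size biclique cover of a point–disk containment graph within a polylogarithmic factor, in time near-linear in the input and the optimum.

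## 1 INTRODUCTION

A map service that counts the customers within a given distance of a location is solving a *range searching* problem. Most structures for this problem store a family of *canonical subsets* of the $n$ input points and express each answer as a union of a few of them (Agarwal & Erickson, 1999). For disks in the plane, near-linear space allows exact answers from roughly $\sqrt n$ subsets (Chazelle & Welzl, 1989). If points within relative distance $\varepsilon$ of the boundary may be counted either way, a query takes $O(\log n+1/\varepsilon)$ time (Arya & Mount, 2000).

Particular workloads can be far easier. If the queries are centered at a few sites, for example, then one sorted list per site answers them exactly in logarithmic time. The learning-augmented skip quadtree LASQ (Anonymous, 2026), which is our starting point, exploits a workload through predictions. It replaces the logarithmic cost of locating a quadtree cell by a cross-entropy term. However, it assembles its answers from the same cells whatever the predictions are. Its polynomial dependence on $1/\varepsilon$ therefore remains, and exact disk queries are outside its scope.

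This leaves the larger question of whether a structure can learn *which subsets to store*. Can it compete with every index of the same size, including one designed with perfect knowledge of the workload? There are three obstacles. The best subsets may have no simple geometric description. They may overlap, which makes them useless for counting. Finally, knowing that a few stored subsets form the answer does not tell us how to find them, or how to verify that no point was missed.

We show that, for disks on a planar grid, these obstacles together cost only polylogarithmic factors in time and space. Our structure, BandCache, surrounds the query circle with successively thinner bands, and it caches the pieces of these bands that keep recurring. Our main lemma says that if *any* family of subsets is good for the workload, then the pieces recur often enough.

### 1.1 Contributions

All results are for the plane and for $O(\log U)$-bit inputs, and a stored subset is charged its cardinality.

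- **Competitiveness with every covering index.** With $\tilde O(m)$ space, BandCache runs in total time $\tilde O(n+\mathrm{OPT}_m)$ on every sequence of exact or approximate disk queries (Theorem 10). The bound is on actual running time and includes all restructuring.
- **Consistency and robustness.** Up to polylogarithmic factors and a start-up cost, BandCache matches the best family of subsets for every query distribution. It likewise matches every collection of trees that fits its space budget, including LASQ with any predictions. With $\tilde O(n)$ space, its amortized query time is $\tilde O(\sqrt n)$ on every workload (Corollary 15).
- **Weight updates.** The guarantee persists under weight updates, against every fixed family of stored sums (Theorem 16).
- **Biclique covers.** Suppose that the containment graph of $n$ points and $N$ disks has a biclique cover of size $\beta$. We compute a biclique *partition* of size $\tilde O(\beta)$ in time $\tilde O(n+N+\beta)$ (Theorem 17).

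The polylogarithmic factors are large. For constant $\varepsilon$, LASQ's bound is the sharper one. Our gains arise for small $\varepsilon$ and for exact queries.

### 1.2 Related work

**Distribution-sensitive search.** Biased range trees (Dujmović et al., 2012), odds-on trees (Bose et al., 2010) and the structures of Afshani et al. (2017) are optimal for a given distribution in decision-tree models. They treat problems whose worst-case search time is already logarithmic. Park & Mount (2012) give a self-adjusting structure for approximate queries.

**Workload-driven indexes.** The closest result for exact range searching is due to Fotakis et al. (2025); see also Kalavas & Psarros (2026). From samples of a fixed distribution, they build a partition tree in $\tilde O(n^3)$ time. Its expected number of visited nodes is within a factor $O(\log n)$ of the best single tree. Their result covers general range spaces, but does not bound the time spent at a node. A single tree can also be polynomially worse than our benchmark (Section 4). Learned indexes (Nathan et al., 2020) and database cracking (Idreos et al., 2007) adapt to workloads and are evaluated mainly by experiment. We know of no earlier structure for disks that competes with arbitrary canonical subsets.

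**Biclique covers.** Cardinal & Yuditsky (2025) survey the worst-case bounds. For $n$ points and $n$ disks, Agarwal et al. (2024) construct partitions of size about $n^{15/11}$. Esmailpour et al. (2026) study the optimization problem and give a polynomial-time polylogarithmic approximation for equal disks in the $\ell_\infty$ metric. For Euclidean disks they give a ratio that depends on an additional range-cover parameter.

**Borrowed techniques.** Sharing rounded pieces of lines across scales underlies the fast approximate Radon transform (Brady, 1998), and thin neighborhoods of circular arcs appear as tangency rectangles in Wolff (2000). Our cache uses the rent-or-buy and flush-when-full rules (Karlin et al., 1988). Lemma 20 uses the sampling argument of Clarkson & Shor (1989).

## 2 PRELIMINARIES

### 2.1 Problem statement

**Assumption 1 (Input and model).** Let $U=2^L\ge 2$. The input $S$ consists of $n$ points of the grid $\{0,\dots,U-1\}^2$, with weights in a commutative monoid. A weight occupies one word, and two weights are added in unit time. Queries are specified by rationals whose numerators and denominators are bounded by $U^{O(1)}$, with a fixed exponent. We work on a RAM with $\Theta(L)$-bit words, and $\tilde O(\cdot)$ hides factors $L^{O(1)}$.

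**Definition 2 (Query).** A query consists of a center $v$, a radius $w\ge0$ and a parameter $\varepsilon\in[0,1]$. Let $R$ and $R^+$ be the closed disks about $v$ with radii $w$ and $(1+\varepsilon)w$. A set $T$ is *valid* if $S\cap R\subseteq T\subseteq S\cap R^+$. A correct answer is the total weight of a valid set.

The parameter $\varepsilon$ may vary between queries, and $\varepsilon=0$ gives exact queries. Exact halfplane queries are a special case (Appendix A.1).

For a family $\mathcal F$ of subsets of $S$, write $\|\mathcal F\|=\sum_{A\in\mathcal F}|A|$. Let $t_{\mathcal F}(q)$ be the least number of members whose union is valid for $q$, or $\infty$ if there is no such union.

**Definition 3 (Covering index).** A *covering index of capacity* $m$ maintains a family $\mathcal F$, initially empty, with $\|\mathcal F\|\le m$. Before each query it may discard sets for free, and it may create any set $A\subseteq S$ at cost $|A|$. It then pays $1+t_{\mathcal F}(q)$ for the query $q$. For a query sequence $\sigma$, let $\mathrm{OPT}_m(\sigma)$ be the least total cost of such an index when $\sigma$ is known in advance.

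### 2.2 Dyadic boxes and arcs

A *dyadic interval* is an interval $I=[a,a+\ell)\subseteq[0,U)$, where $\ell\ge1$ is a power of two dividing $a$. We write $\bar I$ for its closure and $\|\cdot\|_I$ for the maximum norm on $\bar I$. A *dyadic box* is a product of two dyadic intervals. Each grid point lies in $(L+1)^2$ dyadic boxes, and the grid points of an axis-parallel rectangle can be partitioned into $O(L^2)$ of them. The four rotations of the grid permute the dyadic boxes, viewed as sets of grid points.

**Definition 4 (Arc).** Let $\varphi(s)=s/\sqrt{1-s^2}$. An *arc* over $\bar I$ is a function $f$ with $f'=\varphi\circ s_f$, where $s_f$ is affine and $|s_f|\le 3/4$ on $\bar I$. Its *coordinates* on $I=[a,a+\ell)$ are
$$c_I(f)=\big(f(a),\ \ell\, s_f(a),\ \ell\, s_f(a+\ell)\big).$$

The coordinates determine the arc. Its graph is a line segment or part of a circle, so two distinct arcs over $\bar I$ meet at most twice. Negatives and vertical translates of arcs are arcs.

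**Lemma 5 (Coordinates).** *For arcs $f,g$ over $\bar I$, let $\Delta=\|c_I(f)-c_I(g)\|_\infty$. Then $\|f-g\|_I\le5\Delta$ and $\Delta\le16\|f-g\|_I$.*

**Definition 6 (Arc query).** An *arc query* $q$ consists of a rotation of the grid, a dyadic box $J\times K$ in the rotated grid, an arc $f$ over $\bar J$, and a tolerance $e>0$. Let $P$ be the set of input points in the box, and put
$$\mathrm{gap}_q(p)=p_y-f(p_x).$$
A correct answer is the weight of a subset of $P$ that contains all points with $\mathrm{gap}_q\le0$ and none with $\mathrm{gap}_q>e$.

**Lemma 7 (From disks to arcs).** *In $\tilde O(1)$ time, a query can be converted into $O(L^2)$ disjoint dyadic boxes that together contain all grid points of $R$. Each box either has all its grid points in $R$, or carries an arc query $q$ such that every grid point $p$ of the box satisfies*
$$\mathrm{gap}_q(p)\le0\iff p\in R,\qquad \mathrm{gap}_q(p)\le e\ \Longrightarrow\ p\in R^+\ \Longrightarrow\ \mathrm{gap}_q(p)\le3e. \tag{1}$$
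*The quantities $\|f\|_J$, $e$ and $1/e$ are at most $U^{O(1)}$.*

Both lemmas are proved in Appendix A.1.

## 3 THE BAND CACHE

For every nonempty dyadic box and each rotation, we store the total weight and the lexicographically sorted list of its points. This takes $\tilde O(n)$ time and space. By Lemma 7, it remains to answer arc queries.

### 3.1 Scales and bands

Fix a power of two $\delta_0=U^{O(1)}$ that is at least $4\max(U,\|f\|_J,e)$ for every arc query that can arise. The *scales* are $\delta_0,\delta_0/2,\delta_0/4,\dots$. A scale $\delta$ is *live* for an arc query if $\delta>e/2$. Only $O(L)$ scales are ever live, and the last live scale of a query is its only live scale with $\delta\le e$.

To *round* an arc on $I$ at scale $\delta$, round each of its coordinates on $I$ toward zero to a multiple of $\delta/(20(L+1))$. The result is again an arc. For an arc query, let $f_{J,\delta}$ be the rounding of $f$ on $J$. Recursively, if $I$ is a half of $I'\subseteq J$, let $f_{I,\delta}$ be the rounding of $f_{I',\delta}$ on $I$. Because we round the parent's rounded arc, $f_{I,\delta}$ determines all the roundings at scale $\delta$ on subintervals of $I$.

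**Definition 8 (Bands and keys).** For a dyadic interval $I\subseteq J$, the *band* of $q$ is
$$Z_q(I,\delta)=\big\{p\in P:\ p_x\in I,\ \ |p_y-f_{[p_x,p_x+1),\delta}(p_x)|\le\delta\big\}.$$
The *key* of $(q,I,\delta)$ consists of the rotation, the box, $I$, $\delta$, and the coordinates of $f_{I,\delta}$ and $f_{I,\delta/2}$.

**Lemma 9 (Bands).** *We have $\|f_{I,\delta}-f\|_I\le\delta/4$. For $p\in P$ with $p_x\in I$,*
$$|\mathrm{gap}_q(p)|\le\tfrac34\delta\ \Longrightarrow\ p\in Z_q(I,\delta)\ \Longrightarrow\ |\mathrm{gap}_q(p)|\le\tfrac54\delta .$$
*In particular, $Z_q(J,\delta_0)=P$ and $Z_q(I,\delta/2)\subseteq Z_q(I,\delta)$. The key $\kappa$ of $(q,I,\delta)$ determines the three sets*
$$X_\kappa=Z_q(I,\delta),\qquad X'_\kappa=Z_q(I,\delta/2),\qquad D_\kappa=\{p\in X_\kappa\setminus X'_\kappa:\ \mathrm{gap}_q(p)\le0\}.$$

Proof in Appendix A.2.

### 3.2 The table

BandCache keeps a table indexed by keys, implemented as a balanced search tree and initially empty. The entry of $\kappa$ is filled by *processing* the points of $X_\kappa$ one at a time, in sorted order. It records how many points have been processed. It also holds the sorted lists and total weights of the processed points that lie in $X'_\kappa$ and in $D_\kappa$. The entry is *complete* once all of $X_\kappa$ has been processed.

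Lists are kept in balanced trees. A band is passed around as a range of positions in such a list, so it can be split by binary search without being copied.

### 3.3 Query algorithm

An arc query is answered by Visit$(J,\delta_0,P)$. If the entry for the current band is complete, the search moves to a band of half the width. Otherwise it processes one point for that entry and cuts the band into two halves. We call the second case a *miss*.

**Algorithm 1** Arc query in BandCache.

```
procedure Visit(I, δ, X)                      ▷ X = Z_q(I, δ)
1: if X is empty then return 0
2: κ ← key of (q, I, δ)
3: if the entry of κ exists and is complete then
4:     if δ ≤ e then return wt(D_κ) + wt(X'_κ)
5:     return wt(D_κ) + Visit(I, δ/2, X'_κ)
6: create the entry if needed; process its next point of X     ▷ miss
7: if I has length 1 then
8:     return wt({p ∈ X : gap_q(p) ≤ 0}), using dyadic boxes
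9: split I into halves I₁, I₂, and X accordingly into X₁, X₂
10: return Visit(I₁, δ, X₁) + Visit(I₂, δ, X₂)
```

The query sequence is divided into *phases*. Let $\Lambda=O(L^{14})$ be the number in Lemma 12. After each disk query, we check whether the current phase has had $m$ disk queries or more than $3\Lambda m$ misses. If so, the phase ends and we empty the table.

## 4 ANALYSIS

**Theorem 10 (Main result).** *Under Assumption 1, let $n\le m\le U^{O(1)}$. BandCache is deterministic, uses $\tilde O(m)$ space, and answers every query of Definition 2 correctly. On every query sequence $\sigma$, its total running time, including preprocessing, is*
$$\tilde O\big(n+\mathrm{OPT}_m(\sigma)\big).$$
*It can also be interleaved with any other structure $\mathcal D$ for the same queries. The bound then still holds, apart from the space and preprocessing of $\mathcal D$, and each individual query takes $\tilde O(1)$ time plus a constant times the time of $\mathcal D$.*

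We derive the theorem at the end of this section. The lemmas are proved in Appendix A.

**Correctness and cost.** The running time is governed by the number of misses.

**Lemma 11 (One query).** *Every answer is the weight of a valid set. This set is obtained as a disjoint union of sets $D_\kappa$, sets $X'_\kappa$, and point sets of dyadic boxes. A disk query with $M$ misses takes $\tilde O(1+M)$ time and adds $\tilde O(M)$ words to the table, even if it is abandoned early. Moreover, $M=O(Ln)$.*

**Few keys.** A key $\kappa$ causes at most $|X_\kappa|$ misses per phase. We therefore want the queries to use, with few exceptions, a set of keys whose bands have small total size. The next lemma shows that any good family of subsets forces this. It is a purely geometric statement and does not refer to the table.

**Lemma 12 (Few keys).** *There is a number $\Lambda=O(L^{14})$ with the following property. Take any sequence of at most $U^{O(1)}$ disk queries and any family $\mathcal F$. Consider all triples $(q,I,\delta)$ in which $q$ is an arc query generated by the sequence, $I\subseteq J$ is dyadic, and $\delta$ is live for $q$. Then some set $\mathcal K$ of keys satisfies*
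$$\sum_{\kappa\in\mathcal K}|X_\kappa|+\#\{\text{triples whose key is not in }\mathcal K\}\ \le\ \Lambda\Big(n+\|\mathcal F\|+\sum(1+t_{\mathcal F})\Big),$$
*where the last sum is over the disk queries. This remains true if the points have positive multiplicities and all sizes of point sets are counted with multiplicity.*

The proof works in one box at a time. Fix a rotation and a box $J\times K$ with point set $P$. Fix also a sequence $Q$ of at most $U^{O(1)}$ arc queries on this box, and write $f_q$ and $e_q$ for the arc and tolerance of $q$. A set $A\subseteq P$ is *low* for $q$ if $\mathrm{gap}_q\le3e_q$ on $A$. It is *high* for $q$ if $\mathrm{gap}_q\ge-3e_q$ on $A$.

The first step assigns a few arcs to each point. Away from a few exceptional positions, a query that passes near the point must follow one of these arcs.

**Lemma 13 (Alignment).** *Let $\mathcal F$ be a family of subsets of $P$, and let $\mathcal C_q\subseteq\mathcal F$ for each $q\in Q$. Suppose that every $\mathcal C_q$ consists of sets low for $q$, or that every $\mathcal C_q$ consists of sets high for $q$. Then there are sets $G(p)$ of arcs over $\bar J$, and finite sets $Y_q\subset\bar J$, with*
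$$\sum_{p\in P}|G(p)|=O(L\|\mathcal F\|),\qquad\sum_{q\in Q}|Y_q|=O\Big(L^2\sum_{q\in Q}|\mathcal C_q|\Big),$$
*and with the following property. Let $\delta$ be live for $q$, and let $I\subseteq J$ be dyadic with $\bar I\cap Y_q=\emptyset$. If $p\in\bigcup\mathcal C_q$ has $p_x\in I$ and $|\mathrm{gap}_q(p)|\le2\delta$, then $\|g-f_q\|_I\le6\delta$ for some $g\in G(p)$.*

A band also contains points outside the disk, for which a covering index pays nothing. The second step shows that these points can be covered cheaply too.

**Lemma 14 (Covering the other side).** *Suppose that each $\mathcal C_q\subseteq\mathcal F$ consists of low sets and covers $\{p\in P:\mathrm{gap}_q(p)\le0\}$. Then there are a family $\mathcal F'$ and subfamilies $\mathcal C'_q\subseteq\mathcal F'$ of high sets covering $\{p\in P:\mathrm{gap}_q(p)>0\}$, with*
$$\|\mathcal F'\|=O\big(L^3(|P|+\|\mathcal F\|)\big),\qquad\sum_q|\mathcal C'_q|=O\Big(L^4\sum_q(1+|\mathcal C_q|)\Big).$$

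Applying Lemma 13 to both covers handles every point of a band. Only polylogarithmically many keys follow a given arc past a given point, and Lemma 12 follows (Appendix A.5).

*Proof of Theorem 10.* Correctness is part of Lemma 11. A phase has at most $3\Lambda m+O(Ln)$ misses, which gives the space bound.

Fix an optimal covering index for $\sigma$, and consider one phase. Let $C$ be what the index pays for the queries of this phase, including the sets it creates just before each of them. Let $\mathcal F$ consist of all sets that it holds at some query of the phase. Then $\|\mathcal F\|+\sum(1+t_{\mathcal F})\le m+C$. For the first phase this quantity is at most $C$, since the index starts empty.

Apply Lemma 12 to the phase, which has at most $m$ queries. Algorithm 1 visits only live scales, and it visits each triple at most once. A key $\kappa\in\mathcal K$ causes at most $|X_\kappa|$ misses. The phase therefore has at most $\Lambda(n+m+C)\le\Lambda(2m+C)$ misses, and the first phase has at most $\Lambda(n+C)$.

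Every phase that ends has $C\ge m$. Indeed, either it contains $m$ queries, or $3\Lambda m<\Lambda(2m+C)$. So if there are $k$ phases, then $(k-1)m\le\mathrm{OPT}_m(\sigma)$. The total number of misses is thus at most
$$\Lambda\big(n+2(k-1)m+\mathrm{OPT}_m(\sigma)\big)\le\Lambda\big(n+3\,\mathrm{OPT}_m(\sigma)\big).$$
Since $|\sigma|\le\mathrm{OPT}_m(\sigma)$, Lemma 11 gives the time bound.

For the last claim, run both structures at equal speed and stop when either answers, after finishing any table operation in progress. The bound on misses does not require queries to run to completion. The table can be emptied in constant time by resetting its root pointer and its memory allocator. □

**Corollary 15 (Consistency and robustness).** *In the setting of Theorem 10, consider $N$ queries.*

*(a) If the queries are drawn from a distribution $\mathcal Q$, the expected total time is*
$$\tilde O\Big(m+N+N\min_{\|\mathcal F\|\le m}\mathbb E_{q\sim\mathcal Q}\,t_{\mathcal F}(q)\Big).$$

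*(b) Take any $k$ rooted trees with leaf set $S$, and let $m\ge kn(\lceil\log_2 n\rceil+1)$. If each query $q$ has a valid set that is the union of the leaf sets of $t_q$ subtrees, the total time is $\tilde O\big(kn+\sum_q(1+t_q)\big)$.*

*(c) If $m\ge n(\lceil\log_2 n\rceil+1)$, the total time is always $\tilde O(n+N\sqrt n)$.*

*Proof.* For (a), compare with the index that creates the minimizing family at the start.

For (b), list the leaves of each tree in depth-first order. Store all aligned blocks of each power-of-two length up to $2^{\lceil\log_2 n\rceil}$, truncated at the end of the list. Their total size is at most $m$, and the leaf set of a subtree is a union of $O(L)$ blocks.

For (c), Chazelle & Welzl (1989) prove that any $n$ points in the plane can be ordered so that every disk meets the order in $O(\sqrt n\log n)$ contiguous runs. Use the blocks of that order. □

LASQ forms its answers from subtrees of one compressed quadtree, so (b) applies to it with $k=1$, whatever its predictions. Allowing more than one tree makes the benchmark polynomially stronger. Take the $\sqrt n\times\sqrt n$ grid and the $2(\sqrt n-1)$ halfplanes that separate consecutive rows or columns. Each of the $n-1$ internal nodes of a binary tree is split by one of these halfplanes, so the average query visits $\Omega(\sqrt n)$ nodes. With two trees, (b) gives amortized time $\tilde O(1)$.

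## 5 EXTENSIONS

Assumption 1 remains in force. The proofs are in Appendix B.

When weights change, every stored sum containing the updated point must be refreshed, as in the semigroup setting of Fredman (1981). Let $\deg_{\mathcal F}(p)$ be the number of members of $\mathcal F$ that contain $p$.

**Theorem 16 (Weight updates).** *For $n\le m\le U^{O(1)}$, BandCache can support weight updates in $\tilde O(m)$ space. For every sequence of operations and every fixed family $\mathcal F$ with $\|\mathcal F\|\le m$, its total time is*
$$\tilde O\Big(n+\|\mathcal F\|+\sum_{\text{queries }q}(1+t_{\mathcal F}(q))+\sum_{\text{updates of }p}(1+\deg_{\mathcal F}(p))\Big).$$

The *containment graph* joins each point to the disks that contain it. A *biclique cover* is a collection of complete bipartite subgraphs covering all its edges, and its *size* is the sum of their numbers of vertices. It is a *partition* if each edge is covered exactly once.

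**Theorem 17 (Biclique partitions).** *Given $S$ and $N\le U^{O(1)}$ disks, let $\beta$ be the minimum size of a biclique cover of their containment graph. A biclique partition of size $\tilde O(\beta)$ can be computed deterministically in time $\tilde O(n+N+\beta)$.*

**Theorem 18 (Reporting and fat triangles).** *The total time bound of Theorem 10 holds for reporting a valid set, with an additional $\tilde O(1)$ time per reported point. Theorems 10, 16 and 17 also hold for exact queries by closed triangles whose angles are at least a fixed positive constant.*

**Remark 19 (Limits).** Our proof gives nothing in dimension three or higher, and some restriction on shape and dimension appears necessary. For an integer line $ax+by+c=0$, the range $(ax+by+c)^2\le1/2$ contains exactly the grid points on the line. This range is a thin strip, and it lifts to a halfspace in $\mathbb R^5$. If $n$ points and $n$ lines have no incidence, a covering index pays only $n$ for these queries. An analogue of Theorem 10 for either kind of range, run with a time limit, would thus solve Hopcroft's problem on integer inputs in $\tilde O(n)$ time. The best bound we know is $O(n^{4/3})$ (Chan & Zheng, 2022).

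Charging a stored set its cardinality also matters. If each set costs one word, overlapping unions can be polynomially cheaper than disjoint ones, even for halfplanes (Arya et al., 2012). We claim no guarantee against that benchmark.

## A OMITTED PROOFS

### A.1 Arcs and the reduction from disks

*Proof of Lemma 5.* On $[-3/4,3/4]$ we have $1\le\varphi'\le4$. The affine function $s_f-s_g$ is at most $\Delta/\ell$ in absolute value on $\bar I$. Integrating gives $\|f-g\|_I\le\Delta+4\Delta$.

Conversely, let $\mu=\|s_f-s_g\|_I$. This maximum is attained at an endpoint, and the slope of $s_f-s_g$ is at most $2\mu/\ell$ in absolute value. On the quarter of $\bar I$ next to that endpoint, $s_f-s_g$ therefore has constant sign and absolute value at least $\mu/2$. The same holds for $f'-g'$, so $f-g$ changes by at least $\mu\ell/8$ there. Hence $\mu\ell\le16\|f-g\|_I$. Finally, $|f(a)-g(a)|\le\|f-g\|_I$. □

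*Proof of Lemma 7.* If $w<24$, the disk contains $O(1)$ grid points, and we use their unit boxes. So assume $w\ge24$.

For a grid point $p$, the rational number $|p-v|^2-w^2$ is at least $U^{-O(1)}$ whenever it is positive. We may therefore replace $\varepsilon=0$ by some $\varepsilon=U^{-O(1)}$ without changing the grid points of $R^+$.

Put $r=w/\sqrt2$ and $(\xi,\eta)=p-v$. Points with $|\xi|,|\eta|\le r$ lie in $R$, and points with $|\xi|,|\eta|>r$ do not. The remaining grid points form four rectangles. Partition these rectangles and the central square into dyadic boxes.

After a rotation, each of the four rectangles has the form $|\xi|\le r$, $\eta>r$. To each of its boxes $J\times K$ we assign
$$f(x)=v_y+\sqrt{w^2-(x-v_x)^2},\qquad e=\varepsilon w .$$
On $\bar J$ we have $|x-v_x|\le r+1\le3w/4$. So $f$ is an arc, with $s_f(x)=(v_x-x)/w$.

Since $\eta>0$, a point of the box lies in $R$ exactly when its gap is at most $0$. A point with gap in $(0,e]$ is within distance $e$ of $R$, and so lies in $R^+$. For $p\in R^+$,
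$$\mathrm{gap}_q(p)\le\sqrt{(1+\varepsilon)^2w^2-\xi^2}-\sqrt{w^2-\xi^2}\le\frac{3\varepsilon w^2}{2\sqrt{w^2-\xi^2}}\le3e .$$
The bounds on $\|f\|_J$, $e$ and $1/e$ follow from Assumption 1. □

**Halfplanes.** Write a halfplane as $a\cdot p\le b$ with integer coefficients and $a\ne0$. Put $h=2U^2+2|b|+2$ and $v=-ha$. Then
$$|p-v|^2=h^2|a|^2+2h\,a\cdot p+|p|^2 .$$
Let $B=h^2|a|^2+2hb$, which is positive. The squared distance is at most $B+2U^2$ for grid points in the halfplane, and at least $B+2h$ for all other grid points. Some rational $w$ of $O(L)$ bits has $w^2$ strictly between these values. The disk with center $v$ and radius $w$ then has the same grid points as the halfplane.

### A.2 Bands and the cost of one query

*Proof of Lemma 9.* By Lemma 5, one rounding moves an arc by at most $\delta/(4(L+1))$. At most $L+1$ roundings produce $f_{I,\delta}$, so $\|f_{I,\delta}-f\|_I\le\delta/4$. Applying this to unit intervals gives the two implications. The bands are nested because $5\delta/8\le3\delta/4$. The top band is $P$ because $|\mathrm{gap}_q|\le\delta_0/2$ on $P$.

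The key determines the roundings at scales $\delta$ and $\delta/2$ on all unit subintervals of $I$. It therefore determines $X_\kappa$ and $X'_\kappa$. Now let $p\in X_\kappa\setminus X'_\kappa$, and put $y=f_{[p_x,p_x+1),\delta/2}(p_x)$. We have $|p_y-y|>\delta/2$ and $|y-f(p_x)|\le\delta/8$. Thus $\mathrm{gap}_q(p)\le0$ exactly when $p_y<y$, and the key determines $D_\kappa$ too. □

*Proof of Lemma 11.* We show by induction that each call returns the weight of a subset of $X$ that contains all its points of gap at most $0$ and none of gap greater than $e$.

Lines 1, 8 and 10 are immediate. In line 5, $D_\kappa$ consists of exactly the points of $X\setminus X'_\kappa$ with nonpositive gap, and the recursive call handles $X'_\kappa$. In line 4, every point of $X'_\kappa$ has gap at most $5\delta/8\le e$. In each case the combined sets are disjoint. By (1), the union over all boxes is valid.

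Each call takes $\tilde O(1)$ time outside its recursive calls. Computing a key or processing a point requires $O(L)$ roundings. Each rounding concerns expressions with $O(1)$ square roots of $O(L)$-bit rationals, so it can be done exactly in $L^{O(1)}$ time. The set in line 8 consists of the input points on a vertical segment, and so splits into $O(L)$ dyadic boxes.

Every recursive call halves either $I$ or $\delta$, so the recursion has depth $O(L)$. It branches only at misses. An arc query with $M'$ misses therefore makes $O(L(1+M'))$ calls, whether or not it finishes. This gives the time bound. Only misses enlarge the table, by $\tilde O(1)$ words each.

Calls at the same depth have disjoint sets $X$, and a miss requires $X\neq\emptyset$. Since the boxes of one disk query are disjoint, $M=O(Ln)$. □

### A.3 Guides and alignment

Arcs over $\bar J$ are in *general position* if no three share a point and any two meet only in transversal crossings at non-integer abscissae. Arbitrarily small upward translations achieve this. Indeed, the derivatives of two arcs agree either everywhere or at no more than one point. So when the arcs are translated one at a time, only finitely many shifts are forbidden for each.

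Now order the arcs. The *guide* of an arc $g$ at $x$ is the earliest arc whose value at $x$ is at most $g(x)$. An arc is a *record* at $x$ if it is strictly lower there than all earlier arcs. Every guide at $x$ is a record at $x$.

**Lemma 20 (Guides).** *Take $k\ge1$ arcs over $\bar J$ in general position and a multiset of $a$ integer abscissae in $J$. In some ordering of the arcs:*

1. *the total number of records at these abscissae is $O(a\log(2k))$;*
2. *as $x$ traverses $\bar J$, the guides of the $k$ arcs change $O(k\log(2k))$ times in total.*

*Proof.* Choose the ordering uniformly at random. At an integer abscissa the values are distinct, so the expected number of records there is $\sum_{i\le k}1/i$.

Define the *depth* of a crossing as the number of arcs strictly below it. We first bound the number of crossings of depth at most $j$, following Clarkson & Shor (1989). Sample each arc independently with probability $\rho=1/(j+2)$. Such a crossing is a vertex of the sample's lower envelope with probability at least $\rho^2(1-\rho)^j\ge\rho^2/3$. The lower envelope of $r\ge1$ continuous functions on an interval, any two of which meet at most twice, has at most $2r-1$ pieces (Sharir & Agarwal, 1995). The expected number of envelope vertices is therefore at most $2\rho k$. So at most $6k(j+2)$ crossings have depth at most $j$.

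The guide of $g$ can change only where $g$ crosses another arc $g'$. It is constant near this crossing unless $g'$ is the earliest among $g$, $g'$ and the arcs below the crossing. At depth $d$, this has probability $1/(d+2)$. The expected total number of changes is thus at most the sum of $2/(d+2)$ over all crossings. The crossings with $2^i\le d+2<2^{i+1}$ contribute at most $24k$ to this sum, so the sum is $O(k\log(2k))$.

By Markov's inequality, some ordering keeps both totals within three times their expectations. □

*Proof of Lemma 13.* The high case follows from the low case by negating all $y$-coordinates, so assume that the sets are low.

Let $g_q$ be $f_q+3e_q$, translated slightly upward so that these arcs are in general position. Every live scale satisfies $3e_q<6\delta$. We can therefore keep the translations small enough that $g_q-f_q<6\delta$ for every $\delta$ live for $q$.

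For $A\in\mathcal F$, let $Q_A=\{q:A\in\mathcal C_q\}$, and ignore $A$ if this set is empty. All arcs $g_q$ with $q\in Q_A$ pass on or above all points of $A$. Order these arcs by Lemma 20, using the abscissae of the points of $A$. Then:

- For each $p\in A$, add to $G(p)$ all records at $p_x$.
- For each $q\in Q_A$, add to $Y_q$ the abscissae at which the guide of $g_q$ changes.
- For each $q\in Q_A$, each arc $g$ that is a guide of $g_q$ somewhere, and each live $\delta$, add to $Y_q$ the abscissae at which $g$ meets $f_q+6\delta$ or $f_q-6\delta$. Skip a translate that is identical to $g$. This adds at most four abscissae per pair $(g,\delta)$.

Since $\log(2|Q_A|)=O(L)$, the set $A$ contributes $O(L|A|)$ arcs and $O(L^2|Q_A|)$ abscissae. Summing over $A$ gives the size bounds.

Now let $q,\delta,I,p$ be as in the lemma, and choose $A\in\mathcal C_q$ containing $p$. In the ordering for $A$, let $g$ be the guide of $g_q$ at $p_x$. It is a record there, so $g\in G(p)$. Also $p_y\le g(p_x)\le g_q(p_x)$, and hence
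$$-2\delta\le g(p_x)-f_q(p_x)<6\delta .$$
In particular, $g$ is not identical to $f_q\pm6\delta$. As $\bar I$ avoids $Y_q$, the arc $g$ meets neither translate over $\bar I$. By continuity, $|g-f_q|<6\delta$ on all of $\bar I$. □

### A.4 Covering the other side

The idea is to group similar queries. A point above one query of a group is either above all of them, or just below another one. In the second case the given cover has already paid for it.

*Proof of Lemma 14.* Take $G(p)$ and $Y_q$ from Lemma 13. Call a dyadic interval $I\subseteq J$ *free* for $q$ if $\bar I\cap Y_q=\emptyset$. At most $2(L+1)|Y_q|$ dyadic intervals are not free. The maximal free intervals and the non-free unit intervals therefore partition $J$ into $O(1+L|Y_q|)$ parts.

*Types.* If $I$ is free and $\delta$ is live for $q$, we say that $q$ has the *type*
$$\tau=\big(I,\ \delta,\ \lfloor5c_I(f_q)/\delta\rfloor\big),$$
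where the floor is taken coordinatewise. Let $Q_\tau$ be the set of queries of type $\tau$. We consider only types with $Q_\tau\neq\emptyset$. By Lemma 5,
$$\|f_q-f_{q'}\|_I\le\delta\qquad\text{for all }q,q'\in Q_\tau. \tag{2}$$
Call $(I,\delta/2,z')$ a *child* of $(I,\delta,z)$ if $z=\lfloor z'/2\rfloor$. Each type has at most eight children. The types of one query on $I$ at consecutive live scales are parent and child. Define
$$H_\tau=\{p\in P:\ p_x\in I,\ \ \mathrm{gap}_{q'}(p)>0\text{ for all }q'\in Q_\tau\},$$
$$V_\tau=\{p\in P:\ p_x\in I,\ \ -\delta\le\mathrm{gap}_{q'}(p)\le0\text{ for some }q'\in Q_\tau\}.$$

*The family.* Let $\mathcal F'$ consist of:

1. the sets $P\cap(I\times K')$, where $I$ is a unit interval and $K'$ is dyadic;
2. the sets $H_\tau$ for types of scale $\delta_0$;
3. the sets $V_\tau$ and $V_\tau\cap H_{\tau'}$, for all types $\tau$ and their children $\tau'$.

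The sets of the first kind have total size $O(L|P|)$. So do those of the second kind, because $\|c_I(f_q)\|_\infty\le\delta_0/4$ leaves only $O(1)$ types of scale $\delta_0$ for each $I$.

For the third kind, suppose that $p\in V_\tau$ with witness $q'$. Then $p\in\bigcup\mathcal C_{q'}$, so Lemma 13 gives $g\in G(p)$ with $\|g-f_{q'}\|_I\le6\delta$. By Lemma 5, $c_I(f_{q'})$ is within $96\delta$ of $c_I(g)$. Thus $(g,I,\delta)$ leaves only $O(1)$ choices for $\tau$. There are $O(L^2)$ pairs $(I,\delta)$ with $p_x\in I$, so
$$\sum_\tau|V_\tau|=O\Big(L^2\sum_p|G(p)|\Big)=O(L^3\|\mathcal F\|).$$
The sets of the third kind have at most nine times this total size. This proves the bound on $\|\mathcal F'\|$.

*The covers.* Fix $q$. Over a non-free unit interval, the points of positive gap are the points of $P$ on a vertical segment. They form a union of $O(L)$ sets of the first kind, all high for $q$.

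Now let $I$ be a maximal free interval. Let $\tau_0,\dots,\tau_k$ be the types of $q$ on $I$ at its live scales $\delta_0,\dots,\delta_k$. We use the $O(L)$ sets
$$H_{\tau_0},\qquad V_{\tau_i}\cap H_{\tau_{i+1}}\quad(0\le i<k),\qquad V_{\tau_k}.$$
All of them are high for $q$. On each $H_{\tau_i}$ the gap of $q$ is positive, because $q\in Q_{\tau_i}$. On $V_{\tau_k}$, inequality (2) gives $\mathrm{gap}_q\ge-2\delta_k\ge-2e_q$.

It remains to show that these sets cover every $p\in P$ with $p_x\in I$ and $\mathrm{gap}_q(p)>0$. If $p\notin H_{\tau_i}$, then some $q'\in Q_{\tau_i}$ has $\mathrm{gap}_{q'}(p)\le0$. By (2) we also have $\mathrm{gap}_{q'}(p)>-\delta_i$, so $p\in V_{\tau_i}$. Now either $p\in H_{\tau_0}$, or there is a largest $i$ with $p\notin H_{\tau_i}$. In the latter case, $p\in V_{\tau_k}$ if $i=k$, and $p\in V_{\tau_i}\cap H_{\tau_{i+1}}$ otherwise.

Altogether $|\mathcal C'_q|=O(L+L^2|Y_q|)$. Summing over $q$ and using the bound on $\sum_q|Y_q|$ completes the proof. □

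### A.5 Counting keys

*Proof of Lemma 12.* We may assume that $t_{\mathcal F}$ is finite for every query. Fix a rotation and a box, with point set $P$ and arc queries $Q$. Let $\mathcal F_P=\{A\cap P:A\in\mathcal F\}$.

For $q\in Q$, take an optimal cover of the disk query that generated $q$, and intersect its sets with $P$ to obtain $\mathcal C_q$. By (1), these sets are low for $q$ and cover all points of nonpositive gap. Write
$$\mu=|P|+\|\mathcal F_P\|,\qquad T=\sum_{q\in Q}(1+|\mathcal C_q|).$$

Obtain the high covers from Lemma 14. Apply Lemma 13 separately to the low covers and to the high covers, and take unions of the resulting sets. This gives $G(p)$ and $Y_q$ with
$$\sum_p|G(p)|=O(L^4\mu),\qquad\sum_q|Y_q|=O(L^6T).$$
The conclusion of Lemma 13 now applies without the condition $p\in\bigcup\mathcal C_q$, since every point lies in one of the two covers.

Put into $\mathcal K$ the key of every triple $(q,I,\delta)$ with $\bar I\cap Y_q=\emptyset$. Each element of $Y_q$ excludes $O(L^2)$ pairs $(I,\delta)$. So only $O(L^8T)$ triples have their key outside $\mathcal K$.

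Let $\kappa\in\mathcal K$ come from such a triple $(q,I,\delta)$, and let $p\in X_\kappa$. By Lemma 9, $|\mathrm{gap}_q(p)|\le5\delta/4$. Hence some $g\in G(p)$ satisfies $\|g-f_q\|_I\le6\delta$. Both rounded arcs in $\kappa$ are then within $7\delta$ of $g$ on $\bar I$, so their coordinates are within $112\delta$ of $c_I(g)$ by Lemma 5. These six coordinates are multiples of $\delta/(40(L+1))$. Thus $(g,I,\delta)$ leaves only $O(L^6)$ choices for $\kappa$.

For each $p$ there are $O(L^2)$ pairs $(I,\delta)$ with $p_x\in I$. Summing over the keys of this box gives
$$\sum_{\kappa}|X_\kappa|=O\Big(L^8\sum_p|G(p)|\Big)=O(L^{12}\mu).$$

Finally, sum over all boxes and rotations. Each point lies in $O(L^2)$ of them, and each disk query generates $O(L^2)$ arc queries. This gives $\Lambda=O(L^{14})$. No step of Appendices A.3–A.5 uses distinctness of the points, so the statement holds with multiplicities. □

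## B DETAILS FOR THE EXTENSIONS

*Proof of Theorem 16.* Keep partial sums in the balanced trees of all boxes and entries. Each entry also has a stack of *stale* points. Each point has a list of the entries in which it has been processed and is not stale.

An update of $p$ repairs the sums of its $O(L^2)$ boxes. It then pushes $p$ onto the stack of every entry on its list, and empties the list. An entry now counts as complete only if all its points have been processed and none is stale. A miss refreshes the weight of one stale point if there is one, and otherwise processes the next point. In either case it adds the entry to that point's list.

Queries remain correct, and the bounds of Lemma 11 are unchanged. Each push is charged to the miss that last put the entry on the list. A phase now ends after $m$ operations or more than $3\Lambda m$ misses, and the lists are emptied along with the table.

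Suppose that $p$ is updated $u_p$ times in a phase. A key $\kappa$ then causes at most $\sum_{p\in X_\kappa}(1+u_p)$ misses in that phase. Apply Lemma 12 with multiplicities $1+u_p$. The phase has at most $\Lambda(n+\|\mathcal F\|+C)$ misses, where
$$C=\sum_q(1+t_{\mathcal F}(q))+\sum_pu_p(1+\deg_{\mathcal F}(p))$$
and $q$ ranges over the queries of the phase. As in the proof of Theorem 10, every phase that ends has $C\ge m$. This pays for the term $n+\|\mathcal F\|\le2m$ of the next phase. Summing over phases proves the bound. □

*Proof of Theorem 17.* Using one biclique per disk shows that $\beta\le(n+1)N$. Run BandCache on the $N$ exact queries with $m=(n+1)N$. The point sides of an optimal cover form a covering index, so $\mathrm{OPT}_m\le N+\beta$. The run therefore takes $\tilde O(n+N+\beta)$ time.

By Lemma 11, each answer is a disjoint union of stored sets. Pair each stored set that is used with the disks that use it. These pairs form a biclique partition. Every stored set was written out explicitly, and every use takes at least one step. So the size of the partition is at most a constant times the running time.

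This partition identifies the isolated vertices. Delete them and repeat the computation. At most $\beta$ vertices remain, so the second partition has size $\tilde O(\beta)$. □

*Proof of Theorem 18.* For reporting, output the stored lists instead of adding their weights.

For triangles, note that the proofs of Theorems 10, 16 and 17 use the shape of a query only through Lemma 7. It therefore suffices to prove that lemma for a triangle $R=R^+$ whose angles are bounded below.

Subdivide the grid as a quadtree, stopping at unit boxes and at boxes whose closure meets at most one edge. By the angle bound, a box of side $\ell$ whose closure meets two edges is within distance $O(\ell)$ of their common vertex. So $O(1)$ boxes of each size are subdivided, and there are $O(L)$ final boxes.

A final box that is a unit box, or whose closure meets no edge, has all or none of its grid points in $R$. In any other final box, $R$ agrees with the halfplane of the one edge that it meets. After a rotation, this halfplane is $y\le f(x)$, where $f$ is affine with slope at most $1$ in absolute value. Thus $f$ is an arc, with $|s_f|\le1/\sqrt2$. Positive gaps of grid points are at least $U^{-O(1)}$. Choosing $e=U^{-O(1)}$ below that bound gives (1). □
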